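# A Sharp Error Bound Condition for Finite Length of Viscosity Iterates for Generalized Mixed Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Zeng, Huang and Zhao for a generalized mixed equilibrium problem and a sequence of nonexpansive mappings in a Hilbert space. Their strong monotonicity assumption is replaced by a condition of cocoercive type. Under regularity conditions on the parameters, we show that the iterates have finite length, and hence that the selections of the multivalued mapping converge, if the problem has a local error bound whose modulus $\omega$ satisfies $\int_0^\infty\sqrt{\omega(e^{-t})/t^{\theta}}\,dt<\infty$. Here $\theta=\frac2\pi\arccos\alpha$ and $\alpha$ is the constant of the contraction. For every modulus that violates this condition, we construct a counterexample in an infinite-dimensional Hilbert space.

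## 1. Introduction

Optimization problems, variational inequalities and Nash games can all be written as equilibrium problems; see [1, 2]. We consider the following multivalued model. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to2^H$, $\varphi:C\times C\to\mathbb R$ and $\Phi:H\times C\times C\to\mathbb R$ be given, with
$$\Phi(w,u,v)+\Phi(w,v,u)=0.\tag{1.1}$$
The generalized mixed equilibrium problem (GMEP) asks for $u\in C$ and $w\in T(u)$ such that
$$\Theta_w(u,v):=\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in C.\tag{1.2}$$
The set of all such $u$ is denoted by $\Omega$.

The viscosity method of Moudafi [3] and Xu [4], which extends Halpern's iteration [5], was applied to equilibrium problems by S. Takahashi and W. Takahashi [6]. Zeng, Huang and Zhao [7] adapted it to (1.2) and to a sequence of nonexpansive mappings $T_n:C\to C$; a related scheme appears in [8]. For $0<\lambda_n\le b<1$, they use the mappings $S_n=U_{n,1}$ of [9], where
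$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I\quad(j=n,\dots,1).\tag{1.3}$$

A solution of (1.2) is a pair, and [7, Theorem 3.2] gives convergence of both the iterates $x_n$ and the selections $w_n\in T(x_n)$. The second assertion rests on the *finite length* property
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|<\infty.\tag{1.4}$$
In [7] this comes from a strong monotonicity condition. That condition forces $\Omega$ to be a single point, which the first auxiliary problem already finds (Remark 3.3).

Without strong monotonicity, convergence of $\{x_n\}$ is well understood, even for vanishing resolvent parameters [10]. The known estimates, however, do not give (1.4). The bound $\|x_{n+1}-x_n\|=O(1/n)$ of Sabach and Shtern [11] gives length $O(\log n)$ after $n$ steps. The rates of Barros et al. [12] for Halpern's iteration under Hölder error bounds are not summable. Finite length of the regularization path is a hypothesis in Attouch and Cominetti [13], and examples of Torralba and of Bolte and Pauwels show that it can fail in the plane; see [14].

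In this paper we determine which error bounds guarantee (1.4) for the scheme of [7]. We assume a condition of cocoercive type and regular parameters, for example $\alpha_n=(n+1)^{-s}$ with $0<s<1$ and a suitable constant $r_n$. Theorem 3.2, which contains [7, Theorem 3.2], gives an integral condition on the modulus of the error bound. Theorem 4.2 shows that this condition is necessary if all Hilbert spaces are to be covered. For moduli $(\log\frac1t)^{-p}$ it reads
$$p>1+\tfrac2\pi\arcsin\alpha,$$
where $\alpha$ is the constant of the contraction. In particular, Hölder error bounds and finite-dimensional semialgebraic problems are covered. We know of no earlier result that derives finite length of the explicit viscosity or Halpern iterates from an error bound.

## 2. Preliminaries

We write $F(V)$ for the fixed point set of $V$, $P_D$ for the metric projection onto $D$, and $\mathscr H$ for the Hausdorff metric on the family $CB(H)$ of nonempty closed bounded sets. If $V$ is nonexpansive, then $I-V$ is monotone and demiclosed. The letter $K$ denotes positive constants that may change from line to line. For $\alpha\in[0,1)$ we put
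$$k=1-\alpha,\qquad\theta=\tfrac2\pi\arccos\alpha\in(0,1].$$

Let $\kappa:C\to\mathbb R$ be differentiable and let $\eta:C\times C\to H$. For $x\in C$, $w\in T(x)$ and $r>0$, the auxiliary problem is to find $u\in C$ with
$$\Theta_w(u,v)+\tfrac1r\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle\ge0,\quad\forall v\in C.\tag{2.1}$$
We use the following hypotheses.

**(H1)** $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v\in C$. Each $\Theta_w(u,v)$ is convex and lower semicontinuous in $v$, and upper semicontinuous in $u$ along line segments.

**(H2)** There are $\lambda,\mu,\nu>0$ with $\lambda\nu\le\mu$ such that $\kappa'$ is $\nu$-Lipschitz and, for all $x,y\in C$,
$$\eta(x,y)=-\eta(y,x),\quad\|\eta(x,y)\|\le\lambda\|x-y\|,\quad\kappa(y)-\kappa(x)-\langle\kappa'(x),\eta(y,x)\rangle\ge\tfrac\mu2\|x-y\|^2.$$

**(H3)** There are $\beta,\gamma\ge0$ such that, whenever $u$ and $\tilde u$ solve (2.1) for $(x,w,r)$ and $(\tilde x,\tilde w,s)$ respectively,
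$$\Phi(w,u,\tilde u)+\Phi(\tilde w,\tilde u,u)\le\beta\|(x-u)-(\tilde x-\tilde u)\|^2-\gamma\|u-\tilde u\|^2.$$

The assumptions of [7] imply (H1) and (H2), and condition $(\Phi4)$ there is (H3) with $\beta=0<\gamma$. We allow $\gamma=0$. For example, (H3) holds with $\beta=\gamma=0$ if $\Phi$ does not depend on $w$. By Young's inequality, it holds with $\beta=1/(4\zeta)$ and $\gamma=0$ if $\Phi(w,u,v)=\langle w,v-u\rangle$ and $T$ is single-valued and $\zeta$-cocoercive.

**Lemma 2.1.** *Under (H2), $\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle=\mu\langle u-x,v-u\rangle$ for all $x,u,v\in C$.*

*Proof.* We may assume that $C$ has two points. Adding the last inequality of (H2) for $(x,y)$ and $(y,x)$ gives
$$\mu\|x-y\|^2\le\langle\kappa'(x)-\kappa'(y),\eta(x,y)\rangle\le\lambda\nu\|x-y\|^2.$$
Equality must hold throughout. Hence $\lambda\nu=\mu$, the mapping $\kappa'/\nu$ is an isometry, and $\eta(x,y)=\frac\lambda\nu(\kappa'(x)-\kappa'(y))$. Polarization gives the claim. □

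In the proofs we may therefore replace $r$ by $r/\mu$ and take $\mu=1$.

**Lemma 2.2.** *Assume (H1)–(H3), and let $r,s>0$ satisfy $2\beta r\le\mu$ and $2\beta s\le\mu$. Then (2.1) has a unique solution $J_rx$, which does not depend on $w\in T(x)$. Moreover:*

(a) *$(1+2\gamma r/\mu)\|J_rx-J_ry\|^2\le\|x-y\|^2$;*

(b) *$\|J_rx-J_sx\|\le2|1-r/s|\,\|x-J_sx\|$;*

(c) *$F(J_r)=\Omega$, and $(x,w)$ solves (1.2) whenever $x\in\Omega$ and $w\in T(x)$.*

*Proof.* The bifunction $\Theta_w$ is monotone and vanishes on the diagonal. For such a bifunction with the convexity and continuity in (H1), the inequality $\Theta_w(u,v)+\frac1r\langle u-x,v-u\rangle\ge0$, $v\in C$, has a solution [1, 2].

Let $u,\tilde u$ be as in (H3), and put $e=(x-u)-(\tilde x-\tilde u)$. Testing each auxiliary problem with the solution of the other and adding, we get
$$\Big\langle\frac{x-u}r-\frac{\tilde x-\tilde u}s,u-\tilde u\Big\rangle\ge\gamma\|u-\tilde u\|^2-\beta\|e\|^2.$$
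For $r=s$ this yields
$$\|x-\tilde x\|^2\ge(1+2\gamma r)\|u-\tilde u\|^2+(1-2\beta r)\|e\|^2,$$
which proves uniqueness, independence of $w$, and (a). For $x=\tilde x$ it yields $(1-\beta r)\|u-\tilde u\|^2\le(1-r/s)\langle x-\tilde u,u-\tilde u\rangle$, which proves (b). Finally, $u=x$ solves (2.1) exactly when $(x,w)$ solves (1.2). □

Put $\Gamma=\Omega\cap\bigcap_nF(T_n)$ and assume $\Gamma\ne\emptyset$. By [9], $S_n$ converges pointwise to a nonexpansive mapping $S$ with $F(S)=\bigcap_nF(T_n)$.

**Lemma 2.3.** *Let $p\in\Gamma$ and $V=SJ_r$, with $J_r$ as in Lemma 2.2. Then, for $x\in C$,*
$$\|S_nx-Sx\|\le\frac{2b^{n+1}}{1-b}\|x-p\|,\qquad\|J_rx-Vx\|^2\le\frac2{1-b}\|x-p\|\,\|x-Vx\|.$$
*In particular, $F(V)=\Gamma$.*

*Proof.* By (1.3), $\|S_{n+1}x-S_nx\|\le b^{n+1}\|T_{n+1}x-x\|\le2b^{n+1}\|x-p\|$. This gives the first estimate. Next, $S=(1-\lambda_1)I+\lambda_1N$, where $N$ is nonexpansive and fixes $p$. Hence
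$$(1-b)\|y-Sy\|^2\le\|y-p\|^2-\|Sy-p\|^2.$$
Take $y=J_rx$ and use $\|J_rx-p\|\le\|x-p\|$. □

**Lemma 2.4** (see [15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_ns_n+\xi_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup s_n\le0$, $\xi_n\ge0$ and $\sum\xi_n<\infty$. Then $a_n\to0$.*

The next lemma is the source of the exponent $\theta$. It resembles the relaxed quasi-orthogonality estimates for Galerkin methods in [16–18]. Our proof uses the classical Grünwald–Letnikov fractional difference.

**Lemma 2.5.** *Let $f:C\to H$ be $\alpha$-Lipschitz and let $q,y_1,\dots,y_N\in C$. Suppose that $B_{ij}:=\langle y_i-f(y_i),y_j-y_i\rangle\ge0$ for $i<j$, and that $\|y_i-q\|^2+|\langle f(q)-q,y_i-q\rangle|\le M$ for all $i$. Then*
$$\sum_{i=1}^{N-1}B_{i,i+1}\le KMN^{1-\theta},$$
*where $K$ depends only on $\alpha$.*

*Proof.* Set $y_i=q$ for all other $i\in\mathbb Z$. Put $Y_i=y_i-q$, $Z_i=f(y_i)-f(q)$ and $h_i=\langle f(q)-q,Y_i\rangle$. These sequences have finite support, and
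$$B_{ij}=\langle Y_i-Z_i,Y_j-Y_i\rangle+h_i-h_j.$$
Write $1-(1-\zeta)^\theta=\sum_{m\ge1}c_m\zeta^m$. Then $c_m\ge0$, $c_1=\theta$ and $\sum c_m=1$. Also
$$\sum_{m>l}c_m=\prod_{i=1}^l(1-\theta/i),\qquad\text{so}\qquad\sum_mc_m\min(m,N)\le KN^{1-\theta}.$$
Define $(DY)_i=Y_i-\sum_mc_mY_{i+m}$ on $\ell^2(\mathbb Z;H)$. The terms $h_i$ cancel on summation, so
$$\sum_mc_m\sum_{i\in\mathbb Z}B_{i,i+m}=-\langle Y-Z,DY\rangle.\tag{2.2}$$

We claim that the right side is nonpositive. Put
$$Q(Y)=\langle Y,DY\rangle=\tfrac12\sum_mc_m\sum_i\|Y_{i+m}-Y_i\|^2.$$
The Lipschitz condition gives $Q(Z)\le\alpha^2Q(Y)$. The Fourier symbol $d(\xi)=(1-e^{i\xi})^\theta$ of $D$ has argument in $[-\pi\theta/2,\pi\theta/2]$, so $\alpha|d|\le\operatorname{Re}d$. By the Parseval and Cauchy–Schwarz relations in the complexification of $H$,
$$\alpha|\langle Z,DY\rangle|\le\sqrt{Q(Z)Q(Y)}\le\alpha Q(Y).$$
This proves the claim for $\alpha>0$. If $\alpha=0$, then $Z=0$ and the claim is clear.

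For each $m$, there are $2\min(m,N)$ pairs $(i,i+m)$ with exactly one index in $[1,N]$. Each contributes at least $-2M$ to the inner sum in (2.2), and all other pairs contribute nonnegative terms. Hence $\theta\sum_{i=1}^{N-1}B_{i,i+1}\le4M\sum_mc_m\min(m,N)$. □

**Lemma 2.6.** *Let $\{\alpha_n\}\subset(0,1)$ decrease strictly to $0$, and put $\delta_n=\alpha_{n-1}-\alpha_n$. Suppose that $\delta_n\le(1+\sigma\alpha_n)\delta_{n+1}$ for large $n$, where $0<\sigma<2k$. Then there is $k'\in(0,k)$ such that, for large $n$,*
$$\delta_n\le k'\alpha_n^2,\qquad\frac1{\alpha_{n+1}}\le\frac1{\alpha_n}+k',\qquad\alpha_{n+1}\ge(1-k'\alpha_n)\alpha_n.\tag{2.3}$$

*Proof.* Summing $\delta_i-\delta_{i+1}\le\sigma\alpha_i(\alpha_i-\alpha_{i+1})$ over $i\ge n$ gives $\delta_n\le\sigma\alpha_n^2$. Thus $\alpha_{i+1}/\alpha_i\to1$, and so $\alpha_i(\alpha_i-\alpha_{i+1})=(\frac12+o(1))(\alpha_i^2-\alpha_{i+1}^2)$. Summing again gives $\delta_n\le(\sigma/2+o(1))\alpha_n^2$. This proves the first inequality, and the other two follow from it. □

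## 3. Iterative algorithm and convergence theorem

Let $T:C\to CB(H)$, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. We use the algorithm of [7] without change.

**Algorithm 3.1.** Take $x_1\in C$ and $w_1\in T(x_1)$. For $n\ge1$, let $u_n$ solve (2.1) for $(x_n,w_n,r_n)$, set
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nu_n,$$
and choose any $w_{n+1}\in T(x_{n+1})$ with
$$\|w_{n+1}-w_n\|\le\big(1+\tfrac1n\big)\mathscr H(T(x_n),T(x_{n+1})).\tag{3.1}$$

Such a choice exists by Nadler's lemma [19]. We consider the following conditions on $\{\alpha_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$.

**(C1)** $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

**(C2)** $2\beta r_n\le\mu$, $\sum|r_{n+1}-r_n|<\infty$ and $r:=\lim r_n>0$.

**(C3)** $\{\alpha_n\}$ decreases strictly to $0$ and, for some $\sigma\in(0,2(1-\alpha))$ and all large $n$,
$$\alpha_{n-1}-\alpha_n\le(1+\sigma\alpha_n)(\alpha_n-\alpha_{n+1}).$$

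**(C4)** $\sum|r_n-r|/\sqrt{\alpha_n}<\infty$.

By Lemma 2.6, (C3) implies (C1). Condition (C3) holds for $\alpha_n=a(n+n_0)^{-s}$ if $0<s<1$, or if $s=1$ and $a(1-\alpha)>1$.

Let $V=SJ_r$, and let $x^*$ be the fixed point of the contraction $P_\Gamma f$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. We call it *admissible* if
$$\langle f(x^*)-x^*,x-x^*\rangle\le\omega(\|x-Vx\|)\quad\text{for all }x\in C\text{ near }x^*.\tag{3.2}$$
The left side is at most $\|f(x^*)-x^*\|\,d(x,\Gamma)$. So every local error bound $d(x,\Gamma)\le\omega_0(\|x-Vx\|)$ makes a multiple of $\omega_0$ admissible.

Some admissible modulus always exists. Indeed, demiclosedness and $x^*=P_\Gamma f(x^*)$ give
$$\limsup_n\langle f(x^*)-x^*,y_n-x^*\rangle\le0\quad\text{if }\{y_n\}\subset C\text{ is bounded and }y_n-Vy_n\to0.\tag{3.3}$$
Hence we may take for $\omega(t)$ the supremum of the left side of (3.2) over all $x\in C$ with $\|x-x^*\|\le1$ and $\|x-Vx\|\le t$. We put
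$$I_\omega(s)=\int_0^s\sqrt{\frac{\omega(e^{-t})}{t^\theta}}\,dt,\qquad\theta=\frac2\pi\arccos\alpha.$$

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T:C\to CB(H)$ be $\mathscr H$-Lipschitz with constant $L$, let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$, and let $S_n$ be given by (1.3). Assume (H1)–(H3), $\Gamma\neq\emptyset$, (C1) and (C2). Then the sequences of Algorithm 3.1 have the following properties.*

(i) *$\{x_n\}$ and $\{u_n\}$ converge strongly to $x^*$.*

(ii) *If $\gamma>0$, then $\{x_n\}$ has finite length.*

(iii) *Let $\gamma\ge0$, and assume (C3) and (C4). For every admissible $\omega$ there is $K$ such that, for all $n$,*
$$\sum_{i=1}^n\|x_{i+1}-x_i\|\le K\Big(1+I_\omega\big(\log\tfrac1{\alpha_n}\big)\Big).\tag{3.4}$$
*In particular, this sum is $o\big((\log\frac1{\alpha_n})^{1-\theta/2}\big)$, and $\{x_n\}$ has finite length if $I_\omega(\infty)<\infty$.*

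(iv) *If $\{x_n\}$ has finite length, then $\{w_n\}$ converges strongly to some $w^*\in T(x^*)$, and $(x^*,w^*)$ solves (1.2).*

*Proof.* Write
$$q=x^*,\quad g=f(q)-q,\quad h(x)=\langle g,x-q\rangle,\quad\Delta_n=x_{n+1}-x_n.$$
Put $G=I-f$ and $G_0x=Gx-Gq=Gx+g$. The mapping $G$ is $2$-Lipschitz and $k$-strongly monotone.

*Step 1. Proof of (i) and (ii).* The mappings $V_n=S_nJ_{r_n}$ fix $q$ and are $\varrho$-Lipschitz, where $\varrho=(1+2\gamma\inf_nr_n)^{-1/2}\le1$. Hence $\|x_{n+1}-q\|\le(1-k\alpha_n)\|x_n-q\|+\alpha_n\|g\|$, and $\{x_n\}$ is bounded. By Lemmas 2.2 and 2.3,
$$\|\Delta_n\|\le\big(\alpha\alpha_n+(1-\alpha_n)\varrho\big)\|\Delta_{n-1}\|+K\big(|\alpha_n-\alpha_{n-1}|+|r_n-r_{n-1}|+b^n\big).$$
The last term is summable. If $\gamma>0$, the coefficient of $\|\Delta_{n-1}\|$ is at most $\max(\alpha,\varrho)<1$, and (ii) follows.

In all cases, Lemma 2.4 gives $\Delta_n\to0$. Since $V_n\to V$ uniformly on bounded sets, $x_n-Vx_n\to0$. Moreover,
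$$\|x_{n+1}-q\|^2\le(1-k\alpha_n)\|x_n-q\|^2+2\alpha_nh(x_{n+1}).$$
By (3.3) and Lemma 2.4, $x_n\to q$. As $\|u_n-q\|\le\|x_n-q\|$, also $u_n\to q$.

In Steps 2–5 we assume (C3) and prove (3.4) for the stationary iteration
$$x_{n+1}=W_nx_n,\qquad W_n=\alpha_nf+(1-\alpha_n)V.\tag{3.5}$$
It converges to $q$ by the argument of Step 1. Each $W_n$ is $(1-k\alpha_n)$-Lipschitz. Throughout, $n$ is taken large.

*Step 2. An energy inequality.* Let $p_n=Vx_n-f(x_n)$. Since $\Delta_n-\delta_np_n=W_{n-1}x_n-W_{n-1}x_{n-1}$, we have
$$\|\Delta_n-\delta_np_n\|\le(1-k\alpha_{n-1})\|\Delta_{n-1}\|.\tag{3.6}$$
Thus $\|\Delta_n\|\le(1-k\alpha_{n-1})\|\Delta_{n-1}\|+K\alpha_{n-1}^2$. By (2.3) and $k'<k$, induction gives $\|\Delta_n\|=O(\alpha_n)$. Consequently,
$$\|x_n-Vx_n\|=O(\alpha_n),\qquad\|p_n+g-G_0x_n\|=O(\alpha_n).\tag{3.7}$$

Put $E_n=\|\Delta_n\|^2/\delta_n$, so that $\|\Delta_n\|\le\alpha_n\sqrt{E_n}$. Let $c=k-\sigma/2>0$. Then $(1-kt)^2(1+\sigma t)\le1-ct$ for small $t>0$. Squaring (3.6), dividing by $\delta_n$ and using (C3), we obtain
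$$E_n\le(1-c\alpha_{n-1})E_{n-1}+2\langle p_n,\Delta_n\rangle.$$
With $\Lambda_n=(1-c\alpha_{n-1})E_{n-1}+2h(x_n)$, this becomes
$$\Lambda_{n+1}+c\alpha_nE_n\le\Lambda_n+2\langle p_n+g,\Delta_n\rangle.\tag{3.8}$$

We also need a lower bound for $\Lambda_n$. We have $\Delta_n=-\alpha_nGx_n-(1-\alpha_n)(x_n-Vx_n)$. Monotonicity of $G$ and $I-V$ gives $\langle\Delta_n,x_n-q\rangle\le\alpha_nh(x_n)$. Hence
$$h(x_n)\ge-\sqrt{E_n}\,\|x_n-q\|\ge-\tfrac14E_n-\|x_n-q\|^2.$$
Since $h(x_{n+1})=h(x_n)+O(\alpha_n)$ and $c\alpha_n\le\frac12$, it follows that
$$\Lambda_{n+1}\ge-2\|x_n-q\|^2-K\alpha_n.\tag{3.9}$$

*Step 3. Comparison with the implicit scheme.* Let $z_n$ be the fixed point of $W_n$, as in [3, 4], and let $\varepsilon_n=\alpha_n/(1-\alpha_n)$. Then $z_n-Vz_n=-\varepsilon_nGz_n$. Monotonicity of $I-V$ gives, for $m<n$,
$$k\|z_n-q\|^2\le h(z_n),\qquad k\|z_n-z_m\|^2\le\Big(\frac{\varepsilon_m}{\varepsilon_n}-1\Big)\langle Gz_m,z_n-z_m\rangle.\tag{3.10}$$
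So $\{z_n\}$ is bounded and $\|z_n-Vz_n\|=O(\alpha_n)$. By (3.3), $z_n\to q$.

Since $\varepsilon_n/\varepsilon_{n+1}\to1$, we can choose $n_1<n_2<\cdots$, with $n_1$ large, such that
$$1+k/4\le\varepsilon_{n_j}/\varepsilon_{n_{j+1}}\le1+k/3.$$
Put $N_j=\{n:n_j\le n<n_{j+1}\}$, $a_j=\alpha_{n_j}$ and $\tau=(1+k/5)^{-1}$. For $n_1$ large enough, $\frac12\le a_{j+1}/a_j\le\tau$. By (2.3),
$$\prod_{n\in N_j}(1-k\alpha_n)\le\tau,\qquad\sum_{n\in N_j}\alpha_n\ge1-\tau,\qquad\sum_{n\in N_j}\frac{\delta_n}{\alpha_n}\le K.\tag{3.11}$$
Define $y_j=z_{n_j}$ and
$$B_j=\langle Gy_j,y_{j+1}-y_j\rangle,\qquad d_j=\sum_{n\in N_j}\|z_{n+1}-z_n\|,\qquad e_j=\|x_{n_j}-y_j\|.$$
By (3.10) and the Cauchy–Schwarz inequality,
$$kd_j^2\le\sum_{n\in N_j}\Big(\frac{\varepsilon_n}{\varepsilon_{n+1}}-1\Big)\sum_{n\in N_j}\langle Gz_n,z_{n+1}-z_n\rangle\le\frac k3(B_j+2d_j^2).$$
Also $\|x_{n+1}-z_{n+1}\|\le(1-k\alpha_n)\|x_n-z_n\|+\|z_{n+1}-z_n\|$. Therefore
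$$d_j^2\le B_j,\qquad e_{j+1}\le\tau e_j+d_j,\qquad\|x_n-y_j\|\le e_j+2d_j\quad(n\in N_j).\tag{3.12}$$

*Step 4. Bounds from the modulus.* Write $O(M_J)$ for a quantity whose absolute value is at most $K(\omega(e^{-aJ})+e^{-aJ})$ for some $K,a>0$ and all large integers $J$. Replacing $J$ by $J-1$ or $\lfloor J/2\rfloor$ does not change the meaning of this symbol. The following bounds are uniform in $n\ge n_J$ and $j\ge J$.

We have $\alpha_n\le\tau^{J-1}$. By (3.2), (3.7) and (3.10), the quantities $h(z_n)$, $\|z_n-q\|^2$ and $\max(h(x_n),0)$ are $O(M_J)$. Hence
$$B_j=\langle G_0y_j,y_{j+1}-y_j\rangle+h(y_j)-h(y_{j+1})=O(M_J).$$
Iterating (3.12) from the index $\lfloor J/2\rfloor$ gives $e_j^2=O(M_J)$. It follows that $\|x_n-q\|^2$ and $\|p_n+g\|^2$ are $O(M_J)$.

In (3.8) we now use
$$2\langle p_n+g,\Delta_n\rangle\le\tfrac c2\alpha_nE_n+\tfrac2c\alpha_n\|p_n+g\|^2,\qquad E_n\ge\Lambda_{n+1}-2h(x_{n+1}).$$
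This gives
$$\big(1+\tfrac c2\alpha_n\big)\Lambda_{n+1}\le\Lambda_n+\tfrac c2\alpha_nX_n,\qquad X_n=2h(x_{n+1})+4c^{-2}\|p_n+g\|^2.$$
So $\Lambda_{n+1}$ is at most a convex combination of $\Lambda_n$ and $X_n$. In particular, $\{\Lambda_n\}$ is bounded above. Iterate this inequality from $n_{\lfloor J/2\rfloor}$. By (3.11), the weight of the initial value at any $n\ge n_J$ is exponentially small in $J$. Together with (3.9), we obtain
$$\Lambda_n=O(M_J)\qquad(n\ge n_J).\tag{3.13}$$

*Step 5. Summation.* Let $\ell_j=\sum_{n\in N_j}\|\Delta_n\|$. By (3.11) and the Cauchy–Schwarz inequality, $\ell_j^2\le K\sum_{n\in N_j}\alpha_nE_n$. By (3.7) and (3.12),
$$\sum_{n\in N_j}\langle p_n+g,\Delta_n\rangle\le\langle G_0y_j,x_{n_{j+1}}-x_{n_j}\rangle+K(e_j+d_j+a_j)\ell_j.$$
Put $m_j=h(y_j)+\langle G_0y_j,x_{n_j}-y_j\rangle$, which is $O(M_J)$ for $j\ge J$. Then
$$\langle G_0y_j,x_{n_{j+1}}-x_{n_j}\rangle=B_j+m_{j+1}-m_j+\langle Gy_j-Gy_{j+1},x_{n_{j+1}}-y_{j+1}\rangle,$$
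and the last term is at most $2d_je_{j+1}$. Sum (3.8) over $N_j$, and use (3.12) and Young's inequality. For some $c_1>0$ we get
$$c_1\ell_j^2\le(\Lambda_{n_j}-2m_j)-(\Lambda_{n_{j+1}}-2m_{j+1})+K(B_j+e_j^2+a_j^2).$$
By (3.12), $e_{j+1}^2\le\tau e_j^2+B_j/(1-\tau)$. Summing over $J\le j<2J$ and using (3.13), we find
$$\sum_{j=J}^{2J-1}\ell_j^2\le O(M_J)+K\sum_{j=J}^{2J-1}B_j.$$
By (3.10), Lemma 2.5 applies to $y_J,\dots,y_{2J}$. It bounds the last sum by $J^{1-\theta}O(M_J)$. Thus, for some $a>0$ and all large $J$,
$$\sum_{j=J}^{2J-1}\ell_j\le KJ^{1-\theta/2}\Big(\sqrt{\omega(e^{-aJ})}+e^{-aJ/2}\Big).$$

We may assume $a\le\frac12\log\frac1\tau$. Let $n_{2^i}\le n<n_{2^{i+1}}$ with $i\ge1$. Then $a2^i\le\log\frac1{\alpha_n}$. Summing over $J=2^l$ and using the monotonicity of $\omega$ gives
$$\sum_{m\le n}\|\Delta_m\|\le K+K\sum_{l\le i}2^{l(1-\theta/2)}\sqrt{\omega(e^{-a2^l})}\le K+KI_\omega(a2^i).$$
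This proves (3.4) for the iteration (3.5).

*Step 6. Proof of (iii).* Now let $x_n$ come from Algorithm 3.1, and denote the iterates (3.5) by $\tilde x_n$. By (3.7) and Lemma 2.3, $\|\tilde x_n-J_r\tilde x_n\|=O(\sqrt{\alpha_n})$. By Lemmas 2.2(b) and 2.3, the numbers $\xi_n=\|x_n-\tilde x_n\|$ satisfy
$$\xi_{n+1}\le(1-k\alpha_n)\xi_n+K\big(|r_n-r|\sqrt{\alpha_n}+b^n\big).$$
Using (2.3), we obtain
$$\frac{\xi_{n+1}}{\alpha_{n+1}}\le\frac{\xi_n}{\alpha_n}-(k-k')\xi_n+K\Big(\frac{|r_n-r|}{\sqrt{\alpha_n}}+nb^n\Big).$$
Hence $\sum\xi_n<\infty$ by (C4), and (3.4) passes from $\tilde x_n$ to $x_n$. The remaining assertions of (iii) hold because an admissible modulus exists and $I_\omega(s)=o(s^{1-\theta/2})$.

*Step 7. Proof of (iv).* As in [7], (3.1) gives $\sum\|w_{n+1}-w_n\|\le2L\sum\|\Delta_n\|<\infty$. So $w_n\to w^*$ for some $w^*\in H$. Since $d(w_n,T(q))\le L\|x_n-q\|\to0$, we have $w^*\in T(q)$. Lemma 2.2(c) completes the proof. □

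**Remark 3.3.** Parts (i), (ii) and (iv) contain [7, Theorem 3.2]. They require neither boundedness of $C$, nor weak continuity of $\varphi$ or $\kappa'$, nor the summability condition on $\|S_n-S_{n+1}\|$. Their proofs follow standard lines [4, 6, 7]. The new assertion is (iii), which needs the additional parameter conditions (C3) and (C4).

The case $\beta=0<\gamma$ treated in [7] is degenerate. Taking $x=\tilde x$ and $w=\tilde w$ in (H3), we see from (1.1) that $J_rx=J_sx$ for all $r,s>0$. Letting $s\to\infty$ in Lemma 2.2(a) gives $J_rx=p$ for every $x\in C$ and $p\in\Omega$. Hence $\Omega=\{x^*\}$ and $u_n=x^*$ for all $n$.

The following consequences do not need strong monotonicity.

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.2, together with (C3) and (C4). Suppose that, for all $x\in C\setminus\Gamma$ near $x^*$,*
$$d(x,\Gamma)\le K\Big(\log\frac1{\|x-Vx\|}\Big)^{-p},\qquad\text{where }p>1+\frac2\pi\arcsin\alpha.\tag{3.14}$$
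*Then $\{x_n\}$ has finite length and $(x_n,w_n)$ converges strongly to a solution of (1.2). This applies in particular under a local Hölder error bound $d(x,\Gamma)\le K\|x-Vx\|^s$ with $s>0$.*

*Proof.* For $\omega(e^{-t})=Kt^{-p}$ at large $t$, the integral $I_\omega(\infty)$ is finite exactly when $p>2-\theta=1+\frac2\pi\arcsin\alpha$. □

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.2, together with (C3) and (C4). Let $H=\mathbb R^d$, let $C,T,\Phi,\varphi,T_1,\dots,T_N$ be semialgebraic, and let $T_n=I$ for $n>N$. Then the conclusions of Corollary 3.4 hold. The contraction $f$ need not be semialgebraic.*

*Proof.* Here $S=S_N$. By Lemma 2.1 and the Tarski–Seidenberg theorem, $V$ and $\Gamma$ are semialgebraic. The continuous semialgebraic functions $d(x,\Gamma)$ and $\|x-Vx\|$ have the same zeros. By the Łojasiewicz inequality [20], on a compact semialgebraic set some positive power of the first is bounded by a multiple of the second. This is a Hölder error bound. □

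**Corollary 3.6.** *Let $V:C\to C$ be any nonexpansive mapping with $\Gamma=F(V)\ne\emptyset$, let $f$ be as above, and assume (C3). Then the iterates $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Vx_n$ satisfy (3.4) for every admissible $\omega$, and they have finite length under (3.14). For Halpern's iteration, where $f$ is constant, the condition is $p>1$.*

*Proof.* Steps 2–5 use no other property of $V$. □

## 4. Sharpness of the convergence theorem

We now show that the condition $I_\omega(\infty)<\infty$ cannot be weakened. The idea of building a convex function around a prescribed path is in the spirit of [14]. Power weights on the circle are also used in the Galerkin counterexample of [17].

**Lemma 4.1.** *Let $\alpha\in[0,1)$ and $\epsilon=(1-\theta)/4$. There are constants $c_0\in(0,1]$ and $K_0\ge1$ with the following property. For each $N\ge1$ there exist a Euclidean space $H_N$, a linear mapping $A_N$ on it with $\|A_N\|\le\alpha$, vectors $y_0,\dots,y_N\in H_N$ and numbers $h_0>\dots>h_N=0$ such that*

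(a) *$\frac12\le\|y_i-y_{i-1}\|^2\le K_0$ and $h_{i-1}-h_i\le1$;*

(b) *$\|y_i\|^2+h_i\le K_0N^\theta$;*

(c) *$\langle y_i-A_Ny_i,y_j-y_i\rangle=\epsilon-(h_i-h_j)$ and $\epsilon+h_i-h_j\ge c_0$ for $i<j$.*

*Proof.* Let $\vartheta=1-\theta$. Write $(1-\zeta)^\vartheta=\sum_md_m\zeta^m$, with $d_m=0$ for $m<0$. The partial sums
$$D_m=d_0+\dots+d_m=\prod_{l=1}^m(1-\vartheta/l)$$
lie in $(0,1]$ and are $O((m+1)^{-\vartheta})$. On $\mathbb R^N$, with basis $e_1,\dots,e_N$, define a bilinear form by
$$\mathfrak a(e_l,e_m)=(1-\epsilon)d_{l-m}+\epsilon d_{l-m+1}.$$
With $\hat x(\xi)=\sum_lx_le^{-il\xi}$, we have
$$\mathfrak a(x,y)=\frac1{2\pi}\int_{-\pi}^\pi\chi\,\hat x\,\overline{\hat y}\,d\xi,\qquad\chi(\xi)=(1-e^{i\xi})^\vartheta(1-\epsilon+\epsilon e^{-i\xi}).$$
For $0<\xi\le\pi$, the first factor of $\chi$ has argument $\vartheta(\xi-\pi)/2$. The second has argument in $[-2\epsilon\xi,0]=[-\vartheta\xi/2,0]$. By conjugate symmetry, $|\arg\chi|\le\pi\vartheta/2=\arcsin\alpha$ for $0<|\xi|\le\pi$.

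It follows that the symmetric part $\mathfrak s$ of $\mathfrak a$ is positive definite, and that the skew part is bounded by
$$\frac{\alpha}{\sqrt{1-\alpha^2}}\sqrt{\mathfrak s(x,x)\,\mathfrak s(y,y)}.$$
Let $H_N$ be $\mathbb R^N$ with the inner product $\mathfrak s/(1-\alpha^2)$. Then $\mathfrak a(x,y)=\langle(1-\alpha^2)x+Yx,y\rangle$, where $Y$ is skew and $\|Y\|\le\alpha\sqrt{1-\alpha^2}$. The mapping $A_N=\alpha^2I-Y$ satisfies $\|A_N\|\le\alpha$ and $\langle x-A_Nx,y\rangle=\mathfrak a(x,y)$.

Put
$$y_i=\sum_{l>i}e_l,\qquad t_m=(1-\epsilon)D_{N-m}+\epsilon D_{N-m+1},\qquad h_i=\sum_{m>i}t_m.$$
Then $\mathfrak a(y_i,e_m)=t_m$ for $m>i+1$, and $\mathfrak a(y_i,e_{i+1})=t_{i+1}-\epsilon$. This gives the identity in (c). It also gives $\mathfrak a(y_i,y_i)\le h_i\le KN^\theta$, and hence (b). Part (a) follows from $t_m\in(0,1]$ and $\mathfrak a(e_l,e_l)=1-\epsilon-\epsilon\vartheta\in[\frac12,1]$. Finally, take $c_0=\epsilon$ if $\alpha>0$. If $\alpha=0$, then all $t_m=1$, and we take $c_0=1$. □

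**Theorem 4.2.** *Let $\alpha\in[0,1)$, and let $\omega$ be a modulus with $I_\omega(\infty)=\infty$. There are data satisfying the hypotheses of Theorem 3.2 on a compact convex subset $C$ of a separable Hilbert space, with $\Phi=0$, $T_n=I$, $r_n=1$ and $f$ affine with constant $\alpha$, such that:*

(a) *$d(x,\Gamma)\le t+\omega(t)$ whenever $x\in C$ and $t=\|x-Vx\|$ is small;*

(b) *for every $x_1\in C$ and every $\{\alpha_n\}$ satisfying (C3), the sequence $\{x_n\}$ has infinite length, and some selection $\{w_n\}$ obeying (3.1) diverges.*

Adding $t$ to a modulus does not affect the finiteness of $I_\omega(\infty)$. So Theorem 4.2 is the converse of the finite length criterion in Theorem 3.2(iii).

*Proof. Step 1. The points.* Fix $R\ge8$ such that
$$c_0+4(5+2K_0)l^2\le c_0R^l\quad\text{for all }l\ge1.\tag{4.1}$$
Let $\omega_m=\omega(R^{-2^{m+3}})$. Choose $m_0$ such that $\omega_m\le1$ and $65R^{-2^m}\le c_016^{-m}/K_0$ for all $m\ge m_0$. For $m\ge m_0$, put $M_m=(\omega_m-\omega_{m+1})/28$ if this number is at least $8^{-m}$, and $M_m=0$ otherwise. Let
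$$\mathcal M=\{m\ge m_0:M_m>0\},\qquad P_m=\sum_{l\ge m}M_l\le\omega_m/28.$$
Since $I_\omega(\infty)=\infty$, we have $\sum2^{m(1-\theta/2)}\sqrt{\omega_m}=\infty$. Now use $\sqrt{\omega_m}\le\sum_{l\ge m}\sqrt{\omega_l-\omega_{l+1}}$ and exchange the sums. The discarded indices contribute a finite amount, so
$$\sum_{m\in\mathcal M}2^{m(1-\theta/2)}\sqrt{M_m}=\infty.\tag{4.2}$$

Let $H=\mathbb R\oplus\bigoplus_{m\in\mathcal M}H_{2^m}$ and $A=\bigoplus A_{2^m}$. Define
$$C=\{(s,y):|s|\le1,\ \|y^{(m)}\|^2\le M_m\text{ for all }m\in\mathcal M\},\qquad f(s,y)=(1,Ay).$$
The set $C$ is compact, convex and contained in the ball of radius $2$. The mapping $f$ is $\alpha$-Lipschitz and maps $C$ into $C$.

For $m\in\mathcal M$, put $\rho_m=M_m2^{-m\theta}/K_0$, so that $16^{-m}/K_0\le\rho_m\le M_m$. With the data of Lemma 4.1 for $N=2^m$, define
$$z_{m,i}=\big(14P_m-4M_m+4\rho_mh_i,\ \sqrt{\rho_m}\,y_i\big),\qquad0\le i\le2^m,$$
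where $y_i$ lies in the $m$th summand. These points belong to $C$, and their first coordinates lie in $[14P_m-4M_m,14P_m]\subset(0,\frac12]$. List them lexicographically as $z^1,z^2,\dots$. By Lemma 4.1(a) and (4.2),
$$\sum_j\|z^{j+1}-z^j\|=\infty.\tag{4.3}$$

For $z=z_{m,i}=(s,y)$, put $g_z=f(z)-z$ and $\ell_z(x)=\langle g_z,x-z\rangle$. Thus
$$\ell_z(s',y')=(1-s)(s'-s)-\langle y-Ay,y'-y\rangle,$$
and $|\ell_z|\le16$ on $C$. For $i<j$, Lemma 4.1 gives
$$\ell_{z_{m,i}}(z_{m,j})\le-c_0\rho_m,\qquad\ell_{z_{m,j}}(z_{m,i})\le(5+2K_0)(j-i)^2\rho_m.\tag{4.4}$$
If $(s',y')\in C$ and $s'\le s-10M_m$, then
$$\ell_z(s',y')\le-5M_m+4M_m\le-c_0\rho_m.\tag{4.5}$$
This applies to all points $z_{m',j}$ with $m'>m$, and to all points of $C$ with $s'\le0$.

*Step 2. The problem.* For $z=z_{m,i}$, let $a_z=R^{-2^{m+1}-i}$. Let $\psi$ be the supremum of $0$ and of all the affine functions
$$a_z(c_0\rho_m+\ell_z),\qquad a_z(c_0\rho_m+4\ell_z),\qquad(s,y)\mapsto R^{-2^{l+1}}(s-14P_l)\quad(l\ge m_0).\tag{4.6}$$
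Then $\psi$ is convex and Lipschitz. By (4.5) and $P_l\to0$, it vanishes at $(s,y)\in C$ exactly when $s\le0$.

Take $\Phi=0$, $\varphi(v,u)=\psi(v)$, $\kappa=\frac12\|\cdot\|^2$, $\eta(v,u)=v-u$, $T_n=I$ and $r_n=1$. Let $T(x)$ be the closed ball of radius $3$ centered at $x$. Then (H1)–(H3) hold with $\beta=\gamma=0$. The mapping $V$ is the proximal mapping of $\psi$ on $C$, and $\Gamma=\{(s,y)\in C:s\le0\}$.

We claim that $\psi(z)=c_0\rho_ma_z$ for $z=z_{m,i}$. Both functions attached to $z$ take this value at $z$. We check the other functions in (4.6).

- Those attached to earlier points are nonpositive at $z$, by (4.4) and (4.5).
- Those attached to $z_{m,j}$ with $j>i$ are at most $c_0\rho_ma_z$ at $z$, by (4.1) and (4.4).
- Those of the third kind with $l\le m$ are nonpositive at $z$.
- All remaining ones are at most $65R^{-2^{m+2}}\le65R^{-2^m}a_z\le c_0\rho_ma_z$.

This proves the claim. Hence $tg_z$ is a subgradient of $\psi$ at $z$ for $a_z\le t\le4a_z$. Since $z+tg_z\in C$, we obtain
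$$V(z+tg_z)=z\qquad(a_z\le t\le4a_z).\tag{4.7}$$

*Step 3. Proof of (a).* Let $u=Vx$ and let $t=\|x-u\|>0$ be small. Choose $m\ge m_0$ with $R^{-2^{m+3}}\le t<R^{-2^{m+2}}$, and put $s=d(u,\Gamma)$. Testing (2.1) with $P_\Gamma u$ gives $\psi(u)\le ts$.

If $s>28P_m$, then $s$ is the first coordinate of $u$, and (4.6) gives $\psi(u)\ge\frac12R^{-2^{m+1}}s>ts$. This is impossible. So $s\le28P_m\le\omega_m\le\omega(t)$, which proves (a).

*Step 4. Proof of (b).* Let $z=z^j$ with $j$ large, and put $a=a_z$. Let $n_j'$ be the first index with $\alpha_n\le4a$, and $n_j''$ the first with $\alpha_n<a$. Since $R\ge8$, we have $n_j''\le n_{j+1}'$. By (2.3), $\alpha_{n_j'}\ge2a$, and so
$$\prod_{n_j'\le n<n_j''}(1-k\alpha_n)\le\tfrac12.$$
Put $v_n=z+\alpha_ng_z$. For $n_j'\le n<n_j''$, (4.7) gives
$$x_{n+1}-v_{n+1}=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(Vx_n-Vv_n)+\delta_{n+1}g_z.$$
Hence $\|x_{n+1}-v_{n+1}\|\le(1-k\alpha_n)\|x_n-v_n\|+Ka\alpha_n$. Iterating, we get $\|x_{n_j''}-z\|\le\frac12\|x_{n_j'}-z\|+Ka$. Therefore
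$$\|x_{n_j''}-z^j\|\le\|x_{n_j''}-x_{n_j'}\|+Ka_{z^j}.$$
As $\sum_ja_{z^j}<\infty$, the triangle inequality yields, for large $J$,
$$\sum_{j<J}\|z^{j+1}-z^j\|\le K+3\sum_{n<n_J''}\|x_{n+1}-x_n\|.$$
By (4.3), $\{x_n\}$ has infinite length.

Finally, every $T(x)$ with $x\in C$ contains the unit ball, and $\mathscr H(T(x),T(y))=\|x-y\|$. Let $w_n$ be the point of a fixed unit circle about the origin at angle $\sum_{i<n}\|x_{i+1}-x_i\|$. Then (3.1) holds. The angles tend to infinity while their increments tend to zero, so $\{w_n\}$ diverges. □

**Remark 4.3.** For $\omega(t)=(\log\frac1t)^{-p}$ near $0$, Theorem 4.2 shows that Corollary 3.4 fails at $p=1+\frac2\pi\arcsin\alpha$, for every $\alpha\in[0,1)$. The construction is infinite-dimensional. We do not claim that the same threshold is optimal in a fixed finite dimension.

**Remark 4.4.** The constant $2(1-\alpha)$ in (C3) cannot be increased. Take $C=H=\mathbb R$, $\Phi(w,u,v)=w(v-u)$, $T(x)=\{x\}$, $\varphi=0$ and $T_n=I$, with $\kappa,\eta$ as above. Let $r_n=2$ and $f(x)=-\alpha x$. Then $\beta=\frac14$ and $V=-I$, so a linear error bound holds, and $x_{n+1}=-(1-k\alpha_n)x_n$.

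For $\alpha_n=1/(k(n+n_0))$ with $n_0$ large, the inequality in (C3) holds for every $\sigma>2k$. If $x_1\ne0$, then $|x_{n+1}-x_n|$ has exact order $1/n$, and the length is infinite.
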